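\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ep}{\epsilon_{\mathrm{post}}}
\newcommand{\TV}{\|\pi_G-\hat\pi_G\|_{TV}}

\begin{document}

\title[Accuracy of MCMC for Latent Position Models]
{A Short Proof of Accuracy for Moment-Based MCMC in Latent Position Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Latent position models (LPMs) are expensive to fit because their likelihood
has a factor for every pair of vertices. Li and Smith \cite{LS} gave fast MCMC
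algorithms whose target differs from the posterior in two ways: the
log-likelihood is replaced by a Taylor expansion, and the state space is
truncated. Their main theorem bounds the resulting total variation error. We
give a simpler proof, based on the observation that a single accept-reject
step makes both changes at once, so that the error is at most the probability
of rejection. The proof gives a smaller bound under fewer assumptions.
Separately, we show that a factor $\sqrt2$, which appears in the original
proof but not in the original statement, cannot be omitted.
\end{abstract}

\maketitle

\section{Introduction}

A common way to model a network is to give each vertex a hidden location, and
to let the probability of an edge depend on the locations of its endpoints.
Such models have been standard in statistics since the work of Hoff, Raftery
and Handcock \cite{HRH}. We use the version studied in \cite{LS}:

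\begin{defn}\label{DefLPM}
Let $\pi_\Omega$ and $\pi_\Theta$ be priors on a latent space
$\Omega\subset\mathbb R^2$ and a parameter space $\Theta$, and let
$p_\theta:\Omega^2\to(0,1)$ be symmetric for each $\theta\in\Theta$. In the
\emph{latent position model}, $\theta\sim\pi_\Theta$ and
$\tau_1,\dots,\tau_n\sim\pi_\Omega$ are independent. Given these, the graph
$G$ on $\{1,\dots,n\}$ contains each edge $\{i,j\}$ independently with
probability $p_\theta(\tau_i,\tau_j)$.
\end{defn}

Sampling the posterior $\pi_G$ by ordinary MCMC takes order $n^2$ operations
per sweep of the vertices. Li and Smith reduce this cost by splitting the
vertices into blocks and expanding the log-likelihood $L$ to order $\kappa$
about the block centers. The expansion $\tilde L$ depends only on a small
table of moments. Their target $\hat\pi_G$ is the posterior built from
$\tilde L$, restricted to the set $S$ on which all blocks have diameter at
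most $b$. The main accuracy guarantee, Theorem 6.14 of \cite{LS}, says that
if $\pi_G(S)\geq1-\ep$, then
\begin{equation}\label{EqOld}
\TV\leq e^{2R}-1+\ep,\qquad R=\binom n2M_g(B_gb)^{\kappa+1},
\end{equation}
where $M_g$ and $B_g$ depend only on the model. The purpose of this note is
to simplify its proof.

\subsection{Bounds and Comparison to \texorpdfstring{\cite{LS}}{Li and Smith}}

The proof in \cite{LS} begins with the Taylor estimate $|\tilde L-L|\leq R$
on $S$. It then introduces a third measure, the posterior conditioned on $S$.
One lemma compares normalizing constants, which leads to two-sided bounds on a
ratio of normalized densities. A second lemma converts these into a total
variation bound. Finally, the cost of conditioning is computed and added by
the triangle inequality.

We keep the Taylor estimate, and replace everything after it by one
observation: $\hat\pi_G$ is proportional to $w\,\pi_G$ for a weight $w$ with
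$e^{-2R}\mathbf 1_S\leq w\leq1$. Normalizing $w\,\pi_G$ can only add mass, so
no event loses more than $\int(1-w)\,d\pi_G$ of its probability. Hence
\[
\TV\leq1-(1-\ep)e^{-2R}\leq2R+\ep .
\]
The third measure, both lemmas and the triangle inequality are no longer
needed. The result implies \eqref{EqOld}, and it gives the rate
$n^2(B_gb)^{\kappa+1}$ directly.

One constant needs comment. In terms of the smoothness parameter $\rho_g$ of
Assumption \ref{Assum}, Proposition 6.13 of \cite{LS} prints $B_g=2/\rho_g$,
while the proof in Appendix B.2 of that paper uses $B_g=2\sqrt2/\rho_g$. We
use the value from the proof. With the printed value, \eqref{EqOld} is false
in general (Proposition \ref{PropConst}).

\subsection{Related Work}

The approximation, the theorem and the Taylor estimate are due to Li and Smith
\cite{LS}, and theirs is the only earlier proof that we know. Their work
builds on the grid approximation of Rastelli, Maire and Friel \cite{RMF}.
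Huggins, Adams and Broderick \cite{HAB} used polynomial summaries in a similar
way for regression.

The tools we use are classical. The weight $w$ is an acceptance probability in
the sense of von Neumann's rejection sampler \cite{vN}. Bounding total
variation by a one-sided comparison of measures is the argument that bounds it
by separation distance; see Aldous and Diaconis \cite{AD}. Restricting to a
line segment is the textbook route to Taylor's theorem in several variables.
Our simplification consists of placing both approximations of \cite{LS} in the
same weight.

There are also general perturbation bounds for posteriors, such as Theorem 8
of Sprungk \cite{Sp} and the sharp comparison with Hilbert's projective metric
by Cohen and Fausti \cite{CF}. The latter gives a better numerical constant
than ours when $\ep=0$. These likelihood perturbation bounds compare
equivalent measures, so truncation would require a further step. Truncation is
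also a separate step in the analysis of approximate rejection sampling by Lee,
Shen and Tian \cite{LST}. We use none of these results.

\subsection{Guide to Paper}

Sections \ref{SecNot} and \ref{SecMom} define the exact and approximate
log-likelihoods. Section \ref{SecTheory} states the results, and Section
\ref{SecConc} comments on their scope. The proof is in Appendix
\ref{AppProof}. Appendix \ref{AppConst} concerns the printed constant and is
not part of the proof.

\section{Notation}\label{SecNot}

\subsection{Set and Multi-Index Notation}

Write $[n]=\{1,\dots,n\}$. The Euclidean and $\ell^1$ norms are $\|\cdot\|$
and $\|\cdot\|_1$. Multi-indices $\alpha,\beta$ have four coordinates, and
$|\alpha|$, $\alpha!$, $\binom\alpha\beta$, $z^\alpha$ and $D^\alpha$ have
their usual meanings. All functions are taken to be jointly measurable. For
probability measures,
\[
\|\mu-\nu\|_{TV}=\sup_B\,\bigl(\mu(B)-\nu(B)\bigr).
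\]

\subsection{Graph and Likelihood Notation}

Fix a graph $G$ on $[n]$, and let $e_{ij}\in\{0,1\}$ indicate its edges. Set
$g_{1,\theta}=\log p_\theta$ and $g_{0,\theta}=\log(1-p_\theta)$, and
abbreviate $g_{ij}=g_{e_{ij},\theta}$. With
$\pi_0=\pi_\Omega^{\otimes n}\otimes\pi_\Theta$, the log-likelihood and the
posterior are
\[
L_\theta(\tau)=\frac12\sum_{i\neq j}g_{ij}(\tau_i,\tau_j),\qquad
d\pi_G\propto e^{L_\theta(\tau)}\,d\pi_0 .
\]
Fix also a partition $a:[n]\to[K]$ into nonempty blocks and an order
$\kappa\in\mathbb N$. The \emph{center} $y_s=y_s(\tau)$ of block $s$ is the
average of the $\tau_i$ with $a(i)=s$.

\section{Main Moment Calculations}\label{SecMom}

Let $M^{(\ell)}_{s,t,\beta}$ be the sum of $(\tau_i,\tau_j)^\beta$ over ordered
pairs $i\neq j$ with $a(i)=s$, $a(j)=t$ and $e_{ij}=\ell$. Equation (3.6) of
\cite{LS} defines
\[
\tilde L_\theta(\tau)=\frac12\sum_{\ell,s,t}\sum_{|\alpha|\leq\kappa}
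\frac{D^\alpha g_{\ell,\theta}(y_s,y_t)}{\alpha!}
\sum_{\beta\leq\alpha}\binom\alpha\beta(-y_s,-y_t)^{\alpha-\beta}
M^{(\ell)}_{s,t,\beta}.
\]
Put $c_{ij}=(y_{a(i)},y_{a(j)})$ and $h_{ij}=(\tau_i,\tau_j)-c_{ij}$, both in
$\mathbb R^4$. By the binomial theorem, the sum over $\beta$ is the sum of
$h_{ij}^\alpha$ over the same pairs. Since
$\sum_{|\alpha|=k}h^\alpha D^\alpha/\alpha!=(h\cdot\nabla)^k/k!$, the
definition reads
\begin{equation}\label{EqApprox}
\tilde L_\theta(\tau)=\frac12\sum_{i\neq j}\sum_{k=0}^\kappa
\frac{(h_{ij}\cdot\nabla)^kg_{ij}(c_{ij})}{k!}.
\end{equation}

\section{Theoretical Guarantees}\label{SecTheory}

\subsection{Assumptions About the Model}

We need a bound on derivatives of a single order:

\begin{assumption}\label{Assum}
Let $m=\kappa+1$. There are constants $\mathcal H,M_g,\rho_g>0$ such that
$\Omega\subset Q:=[-\mathcal H,\mathcal H]^2$, and each $g_{\ell,\theta}$
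extends to a $C^m$ function on a neighborhood of $Q^2$ that satisfies, on
$Q^2$,
\begin{equation}\label{EqDeriv}
|D^\alpha g_{\ell,\theta}|\leq M_g\,m!\,\rho_g^{-m}
\qquad\text{whenever }|\alpha|=m.
\end{equation}
\end{assumption}

\begin{remark}[Comparison to the Assumptions of \cite{LS}]\label{RemAssum}
Assumptions 6.1 and 6.3 of \cite{LS} imply Assumption \ref{Assum}. They
require \eqref{EqDeriv} for every $m\geq0$, on a fixed open set
$\mathcal U\supset Q^2$. They also require that $\Theta$ be a compact subset
of a Euclidean space, and that $p_\theta(x,y)=f(\|x-y\|^2;\theta)$ with $f$
bounded away from $0$ and $1$.
\end{remark}

\subsection{Main Error Bounds}

For $b>0$, define
\[
S=\{(\tau,\theta)\in\Omega^n\times\Theta:
\|\tau_i-\tau_j\|\leq b\text{ whenever }a(i)=a(j)\}.
\]
The truncated approximate posterior is the probability measure
$d\hat\pi_G\propto\mathbf 1_S\,e^{\tilde L_\theta(\tau)}\,d\pi_0$. Set
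\[
R=\binom n2M_g(B_gb)^{\kappa+1},\qquad B_g=\frac{2\sqrt2}{\rho_g}.
\]
The next three statements correspond to Proposition 6.13, Theorem 6.14 and
Corollary 6.15 of \cite{LS}. We take $0\leq\ep<1$, since \eqref{EqOld} has no
content otherwise.

\begin{prop}\label{PropTaylor}
Under Assumption \ref{Assum}, $|\tilde L_\theta(\tau)-L_\theta(\tau)|\leq R$
on $S$.
\end{prop}

\begin{theorem}\label{ThmMain}
If Assumption \ref{Assum} holds and $\pi_G(S)\geq1-\ep$, then
\begin{equation}\label{EqMain}
\TV\leq1-(1-\ep)e^{-2R}\leq2R+\ep\leq e^{2R}-1+\ep .
\end{equation}
\end{theorem}

\begin{corollary}\label{CorMain}
Let $G$ be drawn from an LPM satisfying Assumption \ref{Assum}, and let the
partition $a=\phi(G)$ be computed from $G$. If $\pi_G(S)\geq1-\ep$ with
probability at least $1-\delta_{\mathrm{graph}}$, then \eqref{EqMain} holds
with probability at least $1-\delta_{\mathrm{graph}}$.
\end{corollary}

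All three are proved in Appendix \ref{AppProof}.

\begin{remark}[Interpretation]
Draw $(\tau,\theta)$ from $\pi_G$, and keep it with probability
$\mathbf 1_S\,e^{\tilde L-L-R}$. Given that it is kept, the draw has law
$\hat\pi_G$. The first bound in \eqref{EqMain} is a bound on the probability
that it is discarded.
\end{remark}

\section{Conclusions}\label{SecConc}

Theorem \ref{ThmMain} uses the model only through Proposition
\ref{PropTaylor}, so any other expansion with a uniform error bound on $S$ can
be treated in the same way. Like the original theorem, it concerns the target
of the chain and takes a good partition as given. The running time bounds of
\cite{LS} are separate operation counts, which we have not revisited.

\appendix

\section{Proofs of Error Guarantees}\label{AppProof}

\begin{proof}[Proof of Proposition \ref{PropTaylor}]
Move every vertex in a straight line from its block center to its position.
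The log-likelihood along the way is
\[
F(u)=\frac12\sum_{i\neq j}g_{ij}(c_{ij}+uh_{ij}),\qquad0\leq u\leq1,
\]
and all arguments stay in the convex set $Q^2$. Then $L_\theta(\tau)=F(1)$,
and \eqref{EqApprox} says that
$\tilde L_\theta(\tau)=\sum_{k\leq\kappa}F^{(k)}(0)/k!$. On $S$, each $\tau_i$
is within $b$ of every point of its block, hence of their average, so
$\|h_{ij}\|_1\leq2\sqrt2\,b$. The absolute values of the coefficients of
$(h\cdot\nabla)^m$ sum to $\|h\|_1^m$. Thus the Lagrange remainder and
\eqref{EqDeriv} give
\[
|\tilde L_\theta(\tau)-L_\theta(\tau)|
\leq\max_{[0,1]}\frac{|F^{(m)}|}{m!}
\leq\binom n2(2\sqrt2\,b)^mM_g\rho_g^{-m}=R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Let $w=\mathbf 1_S\,e^{\tilde L-L-R}$. By Proposition \ref{PropTaylor},
$e^{-2R}\mathbf 1_S\leq w\leq1$. By definition, $\hat\pi_G$ is $w\,\pi_G$
divided by its total mass, which lies in $(0,1]$. So
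$\hat\pi_G\geq w\,\pi_G$, and for every event $B$,
\[
\pi_G(B)-\hat\pi_G(B)\leq\int_B(1-w)\,d\pi_G
\leq1-\int w\,d\pi_G\leq1-(1-\ep)e^{-2R}.
\]
The other inequalities in \eqref{EqMain} follow from
$1-e^{-2R}\leq2R\leq e^{2R}-1$.
\end{proof}

Corollary \ref{CorMain} follows by applying the theorem to each graph $G$ with
$\pi_G(S)\geq1-\ep$.

\section{The Value of \texorpdfstring{$B_g$}{Bg}}\label{AppConst}

This appendix explains why the theorem is stated with $2\sqrt2/\rho_g$.

\begin{prop}\label{PropConst}
There are an LPM satisfying all the conditions in Remark \ref{RemAssum} and a
choice of $G,a,b$ with $\pi_G(S)=1$ such that \eqref{EqOld}, with $\ep=0$ and
$B_g=2/\rho_g$, fails for infinitely many $\kappa$.
\end{prop}

\begin{proof}
Take the uniform prior on $\Omega=Q=[-\frac12,\frac12]^2$, a one-point set
$\Theta$, and $f(d)=(17-\min(d,3))/34$. Let $G$ be the complete graph on $200$
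vertices, split into two blocks of $100$. Let $b=\sqrt2$, so that $S$ is the
whole space. Write $\tilde L^{(\kappa)}$ for the expansion of order $\kappa$.

\emph{The assumptions hold with $\rho_g=2.9$.}
Put $q(z)=(z_1-z_3)^2+(z_2-z_4)^2$. If $z\in\mathbb C^4$ is within $\ell^1$
distance $r<3$ of $Q^2$, then $|q(z)|\leq2+2r+r^2<17$. So the functions
$\log((17\pm q)/34)$ are holomorphic at these points, and bounded by some $C$
within distance $2.99$ of $Q^2$. They equal $g_0$ and $g_1$ on the set
$\mathcal U$ of real points at distance less than $0.01$. For
$|\alpha|=m\geq1$, apply Cauchy's estimate in the variables with $\alpha_k>0$,
with radii $2.98\,\alpha_k/m$. Using $(j/e)^j\leq j!\leq e\sqrt j\,(j/e)^j$,
we get on $\mathcal U$
\[
|D^\alpha g_\ell|\leq\frac{C\,m^m}{2.98^m}
\prod_{k:\,\alpha_k>0}\frac{\alpha_k!}{\alpha_k^{\alpha_k}}
\leq\frac{Ce^4m^2\,m!}{2.98^m}.
\]
This gives \eqref{EqDeriv} for all $m\geq0$, with $\rho_g=2.9$ and a finite
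$M_g$.

\emph{The printed bound would force convergence.}
Suppose that it holds for all large $\kappa$. Since
$2b/\rho_g=2\sqrt2/2.9<1$, the total variation errors are summable in
$\kappa$. Hence $d\hat\pi_G/d\pi_G\to1$ almost everywhere. That is,
$\tilde L^{(\kappa)}-L-\lambda_\kappa\to0$ almost everywhere on $\Omega^n$,
for some constants $\lambda_\kappa$. On $[0,\frac12]^{2n}$, which has positive
measure, Proposition \ref{PropTaylor} with $b=1$ gives
$\tilde L^{(\kappa)}\to L$. So $\lambda_\kappa\to0$, and
$\tilde L^{(\kappa)}\to L$ almost everywhere.

\emph{The expansion diverges on a set of positive measure.}
Let $v=(\frac12,\frac12)$. Put one vertex $i$ of the first block at $-v$ and
the rest at $v$. Put one vertex $j$ of the second block at $v$ and the rest at
$-v$. The centers are $\pm0.98v$, so
\[
q(c_{ij}-h_{ij})=2(2.96)^2>17.
\]
By continuity, $q(c_{ij}-h_{ij})>17$ for a set of $\tau\in\Omega^n$ of
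positive measure. For such $\tau$, let $u_0\in(-1,0)$ be the largest negative
$u$ at which some $q(c_{kl}+uh_{kl})$ equals $17$. The formula
\[
F(u)=\frac12\sum_{k\neq l}\log\frac{17-q(c_{kl}+uh_{kl})}{34}
\]
continues $F$ analytically to $(u_0,1]$. All its terms are negative, so
$F(u)\to-\infty$ as $u\downarrow u_0$. The Taylor series of $F$ at $0$
therefore has radius of convergence at most $|u_0|<1$. Its partial sums at
$u=1$ are the numbers $\tilde L^{(\kappa)}(\tau)$, so these do not converge.
This is a contradiction.
\end{proof}

\begin{remark}[When the Printed Value is Valid]
Our proof gives $B_g=2/\rho_g$ if the block diameters in $S$ are measured in
$\ell^1$, since then $\|h_{ij}\|_1\leq2b$. It also does so for Euclidean
diameters if $\operatorname{diam}\Omega\leq2\mathcal H$ and
$g_{\ell,\theta}(x,y)$ depends only on $\|x-y\|$ throughout $Q^2$. To see
this, let $d(u)\in\mathbb R^2$ be the difference of the two components of
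$c_{ij}+uh_{ij}$. Then $\|d(u)\|\leq2\mathcal H$ on $[0,1]$, and the constant
velocity $d'$ has $\|d'\|\leq2b$. Let $O$ be a rotation taking $d'$ to a
coordinate axis. The segment $\frac12(Od(u),-Od(u))$ lies in $Q^2$, gives the
same summand of $F$, and has velocity of $\ell^1$ norm at most $2b$.
\end{remark}

\end{document}
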